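# One Gibbs Sweep per Level Suffices for Smoothed Splitting under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the adaptive smoothed splitting method (SSM) with step smoothing and a single Gibbs sweep per level. We consider $k$-CNF formulas of bounded degree whose smoothed sets satisfy a dimension-free Poincaré inequality, up to a stretched-exponentially small defect. As the number $n$ of variables grows, with between linearly and polynomially many particles, the estimator has the same limit law as with exact independent sampling at every level, including the variance constant. The condition holds for random regular $k$-SAT with $k$ large and degree at most $2^{ck}$, and for independent sets in graphs of degree at most five. Standard splitting behaves differently. On disjoint clauses scanned in order, with fixed levels, at most $n^{1/2-\delta}$ sweeps per level and at most $\exp(n^{\delta/4})$ particles, it underestimates some level probability by a stretched-exponential factor.

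**Keywords.** Counting, Rare Event, Adaptive Splitting, Gibbs Sampler, High Dimension.

## 1 Introduction: Splitting without Mixing

The purpose of this paper is to prove that a splitting algorithm can be as accurate as its idealized version even though its particles are never given time to mix.

A splitting algorithm estimates a small probability $\ell$ by moving $N$ particles through nested sets. At each level it does three things:

1. It keeps the best fraction $\rho$ of the particles.
2. It clones them.
3. It moves the clones with a Markov kernel that preserves the uniform law on the current set.

Cérou, Guyader, Rubinstein and Vaisman [6] introduced the SSM, in which the nested sets are continuous relaxations of a SAT formula. They proved a central limit theorem for the *i.i.d. SSM*, where step 3 produces exact independent samples. In their experiments one Gibbs sweep was enough, whereas standard splitting needed more. This leaves two questions:

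(i) What is lost on a large instance when exact sampling is replaced by one sweep?

(ii) What does smoothing contribute?

Existing theory does not answer (i). The fluctuation theorem for adaptive splitting in [5] lets $N\to\infty$ on a fixed problem. The finite-sample bounds in [11, 14, 16, 17] require the moves between two levels to mix or contract sufficiently, and do not identify the variance constant. The high-dimensional analysis in [4] treats tempering of product targets. The lognormal limit in [3], which is closest in form to ours, concerns non-adaptive Feynman–Kac models under strong uniform stability assumptions.

For step smoothing and bounded-degree formulas satisfying condition (P) below, our answer to (i) is that asymptotically nothing is lost (Theorem 4.1). This holds for every scan order and every fixed $\rho$ with $1/\rho$ an integer, however large the constant in (P) is. To our knowledge, no such high-dimensional equivalence was known for an adaptive splitting algorithm with a bounded number of sweeps.

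Concerning (ii), standard splitting nearly conserves the number of violated clauses during a sweep. On disjoint clauses, with fixed levels and a clause-by-clause scan, this prevents it from tracking its level probabilities (Theorem 5.2).

Sections 2 and 3 describe the instances and the algorithm. Section 4 contains the main theorem and its proof. Section 5 verifies (P) for several models and treats standard splitting, and Section 6 concludes. Four estimates on a single sweep are proved in the Appendix.

## 2 Presentation of the SAT Instances

Fix $k\ge2$ and $d\ge1$. We consider satisfiable formulas on $n$ variables in which each clause has exactly $k$ distinct variables, and each variable occurs in between $1$ and $d$ clauses. Two variables are *neighbours* if they share a clause, so a variable has at most $\Delta=d(k-1)$ neighbours. Let $\ell$ be the fraction of assignments that satisfy the formula, and put $\Lambda=\log(1/\ell)$.

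For $\varepsilon\in[0,1/2]$ put $\beta=1-2\varepsilon$. The *pattern* of $y\in(0,1)^n$ at level $\varepsilon$ is the word $\sigma\in\{0,1,*\}^n$ given by

$$\sigma_i=*\ \text{ if }|y_i-1/2|\le\varepsilon,\qquad \sigma_i=\mathbb 1_{\{y_i>1/2\}}\ \text{ otherwise}.$$

We call $*$ a *joker*, and $J(\sigma)$ denotes the number of jokers. A pattern is *valid* if no clause has all its literals assigned and false.

Let $B_\varepsilon$ be the set of points with a valid pattern, and $F(\varepsilon)$ its volume. These are the nested sets of [6] for the step function (8) of that paper. We have $F(1/2)=1$ and $F(0)=\ell$. The pattern of a uniform point of $B_\varepsilon$ has law

$$\pi_\varepsilon(\sigma)=(2\varepsilon)^{J(\sigma)}(\beta/2)^{n-J(\sigma)}/F(\varepsilon),\qquad\sigma\text{ valid}.$$

Let $P_i$ be conditional expectation under $\pi_\varepsilon$ given all coordinates except $i$, and put $\mathcal E(f)=\sum_i\|f-P_if\|_2^2$. Our hypothesis involves two constants $\tau,\gamma>0$.

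**Condition (P).** For all $\varepsilon\in(0,1/2)$ and all $f$,
$$\operatorname{Var}_{\pi_\varepsilon}f\le\tau\,\mathcal E(f)+e^{-n^\gamma}\|f\|_\infty^2 .$$

Without the last term, (P) says that the random-scan Gibbs sampler has relaxation time at most $\tau n$ updates. The last term allows for very rare frozen configurations.

## 3 The One-Sweep Algorithm

### 3.1 Adaptive nested subsets

Assume that $1/\rho\ge2$ and $\rho N$ are integers, and put $a=\log(1/\rho)$. The *score* of $y$ is $\inf\{\varepsilon:y\in B_\varepsilon\}$. The following is Algorithm 3.2 of [6] with one sweep and a definite choice of the empirical quantile.

**Algorithm 3.1 (One-sweep SSM).**

1. **Initialization.** Set $t=0$ and $\varepsilon_0=1/2$. Draw $N$ independent uniform points.
2. **Level.** Let $\varepsilon_{t+1}$ be the $(\rho N+1)$-th smallest score.
3. **Stopping rule.** If $\varepsilon_{t+1}=0$, set $\widehat T=t$ and return $\widehat\ell=\widehat r\rho^{\widehat T}$, where $\widehat r$ is the fraction of scores equal to $0$.
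4. **Cloning.** Make $1/\rho$ copies of each of the $\rho N$ points with the smallest scores.
5. **Sweep.** In each copy, for $i=1,\dots,n$, redraw coordinate $i$ uniformly among the values that keep the point in $B_{\varepsilon_{t+1}}$. Increase $t$ and go to step 2.

The function $F$ is continuous and strictly increasing (Section 7.1). We may therefore index levels and scores by their *depth* $x=\log(1/F(\varepsilon))\in[0,\Lambda]$, and write $\pi_x$. Let $x_t$ be the depth of $\varepsilon_t$. Then $x_t-ta$ is the logarithmic error of $\rho^t$ as an estimate of $F(\varepsilon_t)$.

In the i.i.d. SSM, the depths form a random walk, stopped when it would pass $\Lambda$. Its step $\xi$ is the $(\rho N+1)$-th largest of $N$ standard exponential variables. Equivalently, $\xi$ is a sum of independent exponentials of rates $\rho N+1,\dots,N$. Hence

$$\mathbb E\xi=a-\frac{1-\rho}{2\rho N}+O(N^{-2}),\qquad \operatorname{Var}\xi=\frac{1-\rho}{\rho N}+O(N^{-2}),\tag{1}$$

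and the fourth central moment of $\xi$ is $O(N^{-2})$.

### 3.2 The Gibbs sampler on patterns

The values allowed for a coordinate form a union of the three cells labelled $0,1,*$, and this union depends only on the pattern. A sweep therefore acts on patterns by the kernel $K_x=P_1\cdots P_n$. Given the resulting pattern, the coordinates are independent and uniform in their cells.

Let $\mathcal F_t$ record all earlier generations, the level $\varepsilon_t$, and the patterns of generation $t$, but not the positions of generation $t$ within their cells. Let $\eta_t$ be the empirical measure of these patterns, and put
$$e_t=\eta_t-\pi_{x_t}.$$
Note that $e_0=0$, since all coordinates are initially jokers.

When the level drops from $\varepsilon$ to $\varepsilon'=(1-v)\varepsilon$, each joker is independently *revealed* with probability $v$ and receives a fair bit. Let $\sigma'$ be the result, and let $G_v(\sigma)$ be the probability that $\sigma'$ is valid. Write $v=v(x,x')$ in terms of the two depths, and define

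$$D_{x,x'}\varphi(\sigma)=e^{x'-x}\,\mathbb E[\varphi(\sigma');\,\sigma'\text{ valid}],\qquad Q_{x,x'}=D_{x,x'}K_{x'},$$
$$g_{x,x'}=Q_{x,x'}1=e^{x'-x}G_v,\qquad A_{x,x'}\varphi=e^{a-(x'-x)}Q_{x,x'}(\varphi-\pi_{x'}\varphi).$$

Then $\pi_xD_{x,x'}=\pi_xQ_{x,x'}=\pi_{x'}$ and $\pi_xA_{x,x'}=0$. For the regular schedule we write
$$Q_z^s=Q_{z,z+a}\cdots Q_{z+(s-1)a,z+sa}.$$

**Remark (nets).** Each reveal or update probability is $O(1)$-Lipschitz in $v$ and $\varepsilon'$. Thus, for $|\varphi|\le1$, the functions $G_v$ and $A_{x,x'}\varphi$ are $O(n)$-Lipschitz in sup norm in the three bounded parameters $v,\varepsilon',\pi_{x'}\varphi$. For fixed $\varphi$, any collection of them has a net of polynomial size, at any prescribed polynomial accuracy. We pass to such nets without further comment.

## 4 Statistical Analysis of the One-Sweep SSM

### 4.1 The main theorem

**Theorem 4.1.** *Fix $k,d,\tau,\gamma,\rho$ and $\kappa\ge1$. Consider formulas as in Section 2 that satisfy (P), with $n\to\infty$ and $n/\kappa\le N\le n^\kappa$. Put $T=\Lambda/a$. Algorithm 3.1 has the following properties.*

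1. *Equivalence with exact sampling: it can be coupled with independent copies $\xi_0,\xi_1,\dots$ of $\xi$ so that, with probability tending to one,*
$$\max_{t\le\widehat T}\Big|x_t-\sum_{s<t}\xi_s\Big|\le n^{-1/(20k)}\sqrt{n/N}.$$
2. *Number of steps and intermediate estimates: $T$ is of order $n$, $\widehat T=T+O_{\mathbb P}(1)$, and*
$$\max_{t\le\widehat T}\big|\log(\rho^t/F(\varepsilon_t))\big|=O_{\mathbb P}\big(\sqrt{n/N}\big).$$
3. *Asymptotic normality:*
$$\sqrt{\frac NT}\left(\log\frac{\widehat\ell}{\ell}+\frac{T(1-\rho)}{2\rho N}\right)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\frac{1-\rho}{\rho}\Big).$$

The idea is as follows. After a sweep, a particle's chance of surviving depends on its pattern only through an average over many jokers, so it is nearly constant. A dependence of order $n^{-1/2}$ remains. Summed in absolute value over the levels, its effect would be as large as the error we want to identify. We must show that it cancels, even though the levels and kernels depend on the particles.

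**Conventions.** Constants $c,C$ may depend on the fixed parameters, and $\asymp$ denotes equality up to such constants.

- A quantity is *tiny* if it is $O(e^{-n^c})$, and *negligible* if it is $O(n^{-K})$ for every $K$.
- "W.h.p." means with probability tending to one.
- $X\prec Y$, or $X=O_\prec(Y)$, means that for each $\delta>0$, w.h.p. $|X|\le n^\delta Y$ simultaneously for all indices involved.
- A *polynomial family* is a deterministic set of $n^{O(1)}$ functions of the pattern.

Put
$$c_0=\tfrac1{16k},\qquad h_0=n^{-1/2+c_0},\qquad h=n^{-1/2+2c_0},\qquad L=\lceil\log^2n\rceil,$$
$$u(x)=\frac1{1+\Lambda-x}+n^{-1/k}(1+x)^{1/k-1},\qquad I=\{0\}\cup[a/2,\Lambda-a/2].$$

A pair $(x,x')\in I^2$ is *admissible* if $a/2\le x'-x\le2a$. Two admissible pairs are *close* if their coordinates differ by at most $h$. A pattern is *regular at $x$* if $J(\sigma)u(x)\le n^{1-1/(2k)}$.

### 4.2 Properties of one sweep

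The next four lemmas are proved in the Appendix.

**Lemma 4.2 (Scales).** *We have $\Lambda\asymp n$. For admissible pairs, $v(x,x')\asymp u(x)$ and $v(x,x')\le1-c$. For close pairs, $|v(x,x')-v(z,z')|\le Cu(x)h$.*

It follows that, along any sequence of depths with gaps at least $a/2$,
$$\sum u=O(\log n),\qquad\sum\sqrt u=O(\sqrt n),\qquad\#\{u>cn^{-9/10}\}=O(n^{9/10}).\tag{2}$$

**Lemma 4.3 (Concentration).** *Let $x\in I$ and $2\le p\le n^{\gamma/2}$, and take norms under $\pi_x$.*

(a) *If $\|f\|_\infty\le n^{O(1)}$ and changing one coordinate changes $f$ by at most $w$, then $\|f-\pi_xf\|_p\le Cpw\sqrt n+\text{tiny}$.*

(b) *If $\pi_xG_v\ge\rho^3$, then $\|G_v-\pi_xG_v\|_p\le Cp^2\sqrt v+\text{tiny}$.*

(c) *The patterns that are not regular at $x$ have tiny probability.*

**Lemma 4.4 (Comparison).** *For close pairs, $\sigma$ regular at $x$ or at $z$, and $0\le\varphi\le1$,*
$$Q_{x,x'}\varphi(\sigma)\le(1+2n^{-c_0})\,Q_{z,z'}\varphi(\sigma)+\text{tiny}.$$
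*Likewise $\pi_x\varphi\le(1+2n^{-c_0})\pi_z\varphi+\text{tiny}$ for $x,z\in I$ with $|x-z|\le h$. Consequently $|A_{x,x'}\varphi-A_{z,z'}\varphi|\le Cn^{-c_0}\|\varphi\|_\infty$ on regular patterns, for every $\varphi$.*

**Lemma 4.5 (Forgetting).** *Fix $p\ge2$. For $z,z+sa\in I$, $s\le L$ and $|\varphi|\le1$, with norms under $\pi_z$,*
$$\|Q_z^s(\varphi-\pi_{z+sa}\varphi)\|_p\le C_pe^{-c_ps},\qquad\|Q_z^s1\|_p\le C_p.$$

### 4.3 The particle system

Call a time $t$ *tame* if the algorithm reaches it, $x_t\le\Lambda-a$, and $|x_{s+1}-x_s-a|\le h_0$ for all $s<t$. There are $O(n)$ tame times.

Let $\mathcal G$ be the set of multiples of $a/n$ in $I$. If $z\in\mathcal G$ is nearest to $x_r$, and $r+s$ is tame with $s\le L$, then for large $n$
$$|x_{r+s}-(z+sa)|\le h/4.\tag{3}$$

Selection could amplify even one exceptional particle. We first show that there is none.

**Lemma 4.6 (Rare sets).** *Let $(E_z)_{z\in\mathcal G}$ be deterministic sets with $\max_z\pi_z(E_z)$ negligible. W.h.p., at no tame time $t$ does a particle lie in a set $E_z$ with $|z-x_t|\le h/2$.*

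*Proof.* By Lemma 4.3(c) we may add to $E_z$ the patterns that are not regular at $z$. For sets indexed by $\mathcal G$, a superscript $+$ denotes the union over indices within distance $h$. By Lemma 4.4, $\pi_z(E_z^+)$ is negligible.

By backward induction on $z$, define
$$f_z=\sum_{s=0}^LQ_z^s\mathbb 1_{E^+_{z+sa}}+Q_z^L\mathbb 1_{U^+_{z+La}},\qquad U_z=\{f_z>1/(n^2N)\},$$
omitting terms whose index is not in $\mathcal G$. The sum over $s$ has negligible mean. By Lemma 4.5, the last term has $L^2$ norm at most $C\pi_{z+La}(U^+_{z+La})$ plus a negligible amount. Markov's inequality and Lemma 4.4 give
$$\pi_z(U_z)\le\delta_n+n^{O(1)}\max_{z'>z}\pi_{z'}(U_{z'})^2,$$
where $\delta_n$ is negligible and independent of $z$. By induction, $\pi_z(U_z)\le2\delta_n$ for large $n$. In particular the initial pattern is not in $U_0$.

Next we bound one step. Particle $j$ survives exactly when its depth exceeds $x^{(j)}$, the $\rho N$-th largest depth among the other particles. In that case $x_{t+1}=x^{(j)}$. Given $\mathcal F_t$, the variable $x^{(j)}$ is independent of the position of particle $j$.

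Suppose that $t$ is tame, $|x_t-z|\le h/4$, and all particles are regular at $z$. Conditioning on $x^{(j)}$ and using Lemma 4.4 for each $j$ gives, for $\varphi\ge0$,
$$\mathbb E[\eta_{t+1}\varphi;\ t+1\text{ tame}\mid\mathcal F_t]\le(1+3n^{-c_0})\,\eta_tQ_{z,z+a}\varphi+\text{tiny}\cdot\|\varphi\|_\infty.\tag{4}$$

Cut time into windows of length $L$. Suppose a window starts at time $r$ with no particle in $U_z$, where $z\in\mathcal G$ is nearest to $x_r$. Say that the window fails if, at a tame time $r+s$, a particle is in $E^+_{z+sa}$, or if $s=L$ and a particle is in $U^+_{z+La}$.

Iterate (4) up to the first failure. The tiny errors stay tiny after multiplication by $\rho^{-L}$. The failure probability is therefore at most $2N\eta_rf_z+\text{tiny}\le3n^{-2}$. By (3), a window that does not fail satisfies the conclusion and provides the hypothesis for the next window. There are $O(n)$ windows. ∎

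We use Lemma 4.6 in the following form. Take a polynomial family of functions $f$, each attached to some $z\in\mathcal G$, with $\|f\|_\infty\le n^{O(1)}$ and $\pi_z|f|$ uniformly negligible. Then w.h.p.
$$\eta_t|f|+\pi_{x_t}|f|\ \text{ is negligible whenever $t$ is tame and }|x_t-z|\le h/2.\tag{5}$$
This follows from Markov's inequality and Lemmas 4.4 and 4.6.

Define the noise of step $t$ by
$$e_{t+1}\varphi=e_tA_{x_t,x_{t+1}}\varphi+\zeta_t(\varphi).\tag{6}$$

**Lemma 4.7 (Noise).** *The following hold uniformly over the first $O(n)$ steps and over any polynomial family bounded by $1$.*

(a) *We have $\zeta_t(\varphi)\prec N^{-1/2}$. For all $x'\in[x_t,\Lambda]$, the fraction of particles of depth at least $x'$ is $\eta_tG_{v(x_t,x')}+O_\prec(N^{-1/2})$.*

(b) *At tame times there are $\mathcal F_{t+1}$-measurable variables $\zeta_t^\circ(\varphi)$, with mean $0$ and variance $O(1/N)$ given $\mathcal F_t$, such that*
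$$\zeta_t(\varphi)-\zeta_t^\circ(\varphi)\prec n^{-c_0}N^{-1/2}$$
*whenever $t+1$ is tame and $u(x_t)\le2n^{-9/10}$.*

*Proof.* Given $\mathcal F_t$, each joker has an independent uniform threshold, and is revealed once $v$ reaches it. Let $\sigma'$ be the resulting pattern of particle $j$. Put $X^j(v)=K\varphi(\sigma')$ if $\sigma'$ is valid, where $K$ is the sweep at level $(1-v)\varepsilon_t$, and $X^j(v)=0$ otherwise. Set
$$Z_t(v,\varphi)=\frac1{\rho N}\sum_j\big(X^j(v)-\mathbb E[X^j(v)\mid\mathcal F_t]\big).$$
With $v=v(x_t,x_{t+1})$ we have
$$\zeta_t(\varphi)=Z_t(v,\varphi)-(\pi_{x_{t+1}}\varphi)\,Z_t(v,1)+M_t(\varphi).\tag{7}$$
Here $M_t$ is the error of the $N$ sweeps, taken to be $0$ if the algorithm stops. Given the selection, it is an average of independent, bounded, centred variables.

Apply Hoeffding's inequality to $M_t$, and to $Z_t$ on a grid of values $v$ of mesh $(nN)^{-5}$. W.h.p. no grid cell contains two thresholds of the same generation. Hence $Z_t$ varies by $O(1/N)$ within a cell. This proves (a).

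For (b), define $\zeta_t^\circ$ by replacing $x_{t+1}$ with $x_t+a$ in the first two terms of (7). This changes $\pi_{x_{t+1}}\varphi$ by $O(n^{-c_0})$ and $v$ by $O(uh)$, where $nuh=O(n^{-1/3})$. The pattern $\sigma'$ of a particle then changes with probability $O(n^{-1/3})$, and $K\varphi$ changes by $O(n^{-1/3})$. Bernstein's inequality on the same grid shows that $Z_t$ changes by $O_\prec(n^{-1/6}N^{-1/2}+N^{-1})$. ∎

**Lemma 4.8 (Law of large numbers).** *For every polynomial family bounded by $1$, we have $e_t\varphi\prec N^{-1/2}$ at tame times.*

*Proof.* Fix $\delta>0$ and a tame $t$, and put $r=\max(t-L,0)$. Let $z_r\in\mathcal G$ be nearest to $x_r$, and put $z_s=z_r+(s-r)a$. Let $\varphi_s$ be the function $Q_{z_s}^{t-s}(\varphi-\pi_{z_t}\varphi)$ clipped to $[-n^\delta,n^\delta]$. All possible $\varphi_s$ form a polynomial family.

By Lemma 4.5 with large $p$, the clipping errors have negligible $L^1$ norm. So does $A_{z_s,z_{s+1}}\varphi_{s+1}-\varphi_s$. Moreover, either $e_r=0$ or $\varphi_r$ has negligible $L^1$ norm. Telescoping (6) and using (5), we get w.h.p.
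$$e_t\varphi=\sum_{s=r}^{t-1}\zeta_s(\varphi_{s+1})+\sum_{s=r}^{t-1}e_s\big(A_{x_s,x_{s+1}}-A_{z_s,z_{s+1}}\big)\varphi_{s+1}+\text{negligible}.\tag{8}$$

By (5), we may restrict the functions in the second sum to regular patterns. They are then bounded by $Cn^{\delta-c_0}$, by Lemma 4.4. After passing to a net they form a polynomial family.

Suppose that $e_t\varphi\prec\alpha$ holds for every polynomial family bounded by $1$. Since $\delta$ is arbitrary, (8) and Lemma 4.7(a) give the same statement with $N^{-1/2}+n^{-c_0}\alpha$ in place of $\alpha$. Start from $\alpha=1$ and iterate $\lceil\kappa/c_0\rceil$ times. ∎

Clipping and (5) give a scaled version. Suppose a polynomially bounded polynomial family satisfies $\|f-\pi_zf\|_{L^p(\pi_z)}\le C_pw$ for every fixed $p$, where $w\ge n^{-O(1)}$ may depend on $f$. Then
$$e_tf\prec wN^{-1/2}\quad\text{whenever $t$ is tame and }|x_t-z|\le h/2.\tag{9}$$

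### 4.4 Proof of Theorem 4.1

**Step 1: tameness and the last levels.** By Lemmas 4.7(a) and 4.8, at a tame time the fraction of particles of depth at least $x_t+b$ is $e^{-b}+O_\prec(N^{-1/2})$, uniformly in $0\le b\le\Lambda-x_t$. So either the algorithm stops with $\widehat r=e^{x_t-\Lambda}+O_\prec(N^{-1/2})$, or
$$x_{t+1}-x_t=a+O_\prec(N^{-1/2}).\tag{10}$$

Let $t^*$ be the first time with $x_t>\Lambda-3a$. Since stopping requires $\widehat r>\rho$, w.h.p. $t^*$ exists and is tame.

By (6) and the remark on nets, the conclusion of Lemma 4.8 extends to any bounded number of steps after $t^*$. So does the alternative above. Therefore w.h.p. $\widehat T\le t^*+4$, and
$$\log(\widehat\ell/\ell)=x_{t^*}-t^*a+O_\prec(N^{-1/2}).\tag{11}$$

**Step 2: the drift cancels.** For $t<t^*$ and $|b-a|\le h_0$, let
$$\bar G_t(b)=\eta_tG_{v(x_t,x_t+b)}=e^{-b}\big(1+e_tg_{x_t,x_t+b}\big).$$
Lemma 4.3(b) and (9) give
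$$e_tg_{x_t,x_t+b}\prec\sqrt{u(x_t)/N}.\tag{12}$$

Let $z_t$ be as in the proof of Lemma 4.8. Call $t$ a *bulk* time if $t\ge L$ and $u(z_t)\le n^{-9/10}$. Then $z_t$ is $\mathcal F_{t-L}$-measurable, and $u(x_s)\le2n^{-9/10}$ for $t-L\le s\le t$. Put $S_t=e_tg_{z_t,z_t+a}$ at bulk times and $S_t=0$ otherwise. Define
$$\omega_t=\sup_{|b-a|\le h_0}\big|\log\bar G_t(b)+b-S_t\big|.$$
We claim that
$$\max_{r\le t^*}\Big|\sum_{t<r}S_t\Big|\prec n^{-c_0}\sqrt{n/N},\qquad\sum_{t<t^*}\omega_t\prec n^{9/20}N^{-1/2}.\tag{13}$$

For the first bound, apply (8) to the function $(g_{z_t,z_t+a}-1)/(n^\delta\sqrt{u(z_t)})$ clipped to $[-1,1]$. Lemmas 4.7(b) and 4.8 give, at bulk times,
$$S_t=n^\delta\sqrt{u(z_t)}\Big(\sum_{s=t-L}^{t-1}\zeta_s^\circ(\varphi_{s+1})+O_\prec(n^{\delta-c_0}N^{-1/2})\Big).$$
By (2), the remainders sum to $O_\prec(n^{2\delta-c_0}\sqrt{n/N})$.

For each fixed lag $t-s$, the main terms are martingale differences, because their coefficients and test functions are $\mathcal F_{t-L}$-measurable. (Set a term to $0$ when $s$ is not tame.) Each has variance $O(n^{4\delta-9/10}/N)$. Doob's inequality for each of the $L$ lags bounds their total contribution by $O_\prec(n^{2\delta+1/20}N^{-1/2})$. As $\delta$ is arbitrary, the first bound follows.

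For the second bound, the non-bulk times contribute $O_\prec(n^{9/20}N^{-1/2})$, by (12), (2) and Cauchy–Schwarz.

To treat bulk times, let $\sigma$ and $\tilde\sigma$ differ only at $i$. Mark each coordinate with probability $v$, and reveal the marked jokers of both patterns with the same bits. The two survival indicators agree unless $i$ or one of its neighbours is marked. Differentiating one mark at a time gives
$$|G_v(\sigma)-G_v(\tilde\sigma)|\le Cv,\qquad\big|\partial_v\big(G_v(\sigma)-G_v(\tilde\sigma)\big)\big|\le C(1+nv).$$
By Lemma 4.2, one coordinate therefore changes $g_{x_t,x_t+b}-g_{z_t,z_t+a}$ by at most $Cnu^2h$. Lemma 4.3(a) and (9) yield
$$\omega_t\prec n^{3/2}u^2hN^{-1/2}+u/N=O(n^{-7/10}N^{-1/2}).$$
Summing over $O(n)$ times proves (13).

**Step 3: the coupling.** Put $X_t=x_{t+1}-x_t$. Given $\mathcal F_t$, the event $X_t>b$ says that more than $\rho N$ of $N$ independent trials succeed. The success probabilities are $p_j=G_{v(x_t,x_t+b)}(\sigma^j)$, with average $\bar p=\bar G_t(b)$. By Lemmas 4.3(b) and 4.6, $p_j-\bar p\prec\sqrt{u(x_t)}$.

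Ehm's theorem [10] bounds the total variation distance between the number of successes and $\mathrm{Bin}(N,\bar p)$ by
$$\frac{\sum_j(p_j-\bar p)^2}{(N+1)\bar p(1-\bar p)}\prec u(x_t).$$
Also $\mathbb P(\mathrm{Bin}(N,e^{-b})>\rho N)=\mathbb P(\xi>b)$. Hence, for $|b-a|\le h_0$ and $\xi$ independent of $\mathcal F_t$,
$$\big|\mathbb P(X_t>b\mid\mathcal F_t)-\mathbb P(\xi+S_t>b\mid\mathcal F_t)\big|\le\mathbb P\big(|\xi+S_t-b|\le\omega_t\mid\mathcal F_t\big)+O_\prec(u(x_t)).$$

Given $\mathcal F_t$, couple $X_t$ with a copy $\xi_t$ of $\xi$ through their quantile functions. From time $t^*$ on, use fresh copies. Each $\xi_t$ is independent of the past, so the $\xi_t$ are i.i.d.

Let $\chi$ denote clipping to the interval $a\pm n^\delta N^{-1/2}$, where $\delta<c_0$. Under the quantile coupling, the mean absolute difference is the integral of the absolute difference of the distribution functions. Thus
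$$\mathbb E\big[|\chi(X_t)-\chi(\xi_t+S_t)|\mid\mathcal F_t\big]\le2\omega_t+O_\prec\big(n^\delta N^{-1/2}u(x_t)\big).$$
By (10), (12) and Hoeffding's inequality for $\xi$, w.h.p. the clipping never acts.

Sum over $t$, stopping if the sum of these conditional means exceeds the bound given by (2) and (13). Markov's inequality gives
$$\sum_{t<t^*}|X_t-\xi_t-S_t|\prec n^{9/20}N^{-1/2}.$$
With (13) and Step 1, we obtain $\max_t|x_t-\sum_{s<t}\xi_s|\prec n^{-c_0}\sqrt{n/N}$. This proves part 1.

**Step 4: conclusion.** By (1) and Kolmogorov's inequality,
$$\max_{t\le2T}\Big|\sum_{s<t}(\xi_s-a)\Big|=O_{\mathbb P}\big(\sqrt{n/N}\big).$$
This gives part 2, and also $t^*=T+O_{\mathbb P}(1)$. Then (11) becomes
$$\log(\widehat\ell/\ell)=\sum_{s<T}(\xi_s-a)+o_{\mathbb P}\big(\sqrt{n/N}\big).$$
Part 3 follows from (1) and Lyapunov's theorem. ∎

### 4.5 Remarks and comments

**Number of particles.** If $N/T\to\theta\in(0,\infty)$, then $\widehat\ell/\ell$ is asymptotically lognormal with log-variance $(1-\rho)/(\rho\theta)$, exactly as for the i.i.d. SSM. Relative error $\delta$ is reached with $O(n/\delta^2)$ particles, also for polynomially small $\delta$. The constant $\tau$ affects how large $n$ must be, but it does not appear in the limit.

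**Mixing.** One sweep need not produce anything like an independent sample. Take disjoint clauses and a fixed $\varepsilon\in(0,1/2)$. After a sweep from any pattern, the first variable of each clause has one of two laws, and neither is its marginal under $\pi_\varepsilon$. The total variation distance to $\pi_\varepsilon$ therefore tends to $1$.

**Choice of the level.** In [6] the level may lie anywhere between two consecutive scores. This choice matters at order $1/N$ per step, which is visible when $N\asymp T$. The centring in part 3 is the one for step 2 of Algorithm 3.1.

## 5 Models and Comparison with Standard Splitting

### 5.1 Smoothed splitting

The models below show that Theorem 4.1 applies to substantial classes of formulas. We claim no new threshold for polynomial-time counting. See [15, 18] for recent algorithms designed for that purpose.

#### 5.1.1 First model: expanding formulas

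**Proposition 5.1.** *There is an absolute constant $C_0$ with the following property. Suppose that every set of $s\le\sqrt n$ clauses involves at least $\alpha s$ variables, where $\alpha\ge C_0\log(kd)$. Then, whatever the signs, the formula is satisfiable, and for large $n$ it satisfies (P) with $\tau=8$ and $\gamma=1/4$.*

The proof is a percolation argument in the spirit of Hermon, Sly and Zhang [13], who treated monotone formulas.

*Proof.* Since $\alpha\le k$, we have $kd\le e^{k/C_0}$. The local lemma applies with weights $e2^{-k}$ and gives satisfiability. By [12], conditioning on validity multiplies the probability of an event by at most $(1-e2^{-k})^{-1}$ for each clause that meets its variables. So any $j$ variables take prescribed values in $\{0,1\}$ with $\pi_\varepsilon$-probability at most $0.6^j$.

Let $M=\lfloor\sqrt n\rfloor$. Run two copies of the pattern chain from independent stationary starts, for $2r\in\{M+2,M+3\}$ sweeps, alternately forwards and backwards. At each update, both copies read the same i.i.d. proposals from the product law, and each accepts its first valid one.

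Call an update *blocked* if its first proposal is rejected in some copy. The *predecessors* of an update are the latest earlier updates of the neighbouring variables. They lie in the same sweep or in the preceding one.

An update that yields a disagreement is blocked. After the first sweep, it also has a predecessor that yields a disagreement. So a final disagreement gives a chain of blocked updates that starts in the last sweep and meets every sweep.

Let $U$ consist of the $M$ latest updates reachable from the start of this chain through blocked predecessors. Label each by a copy and a clause that rejects its first proposal. The usual count of rooted trees gives at most $n(e\Delta)^M(2d)^M$ labelled sets. Within one sweep and one copy the clauses are distinct, because the literal being protected is not false at any time in that sweep.

Fix a labelled set, and let $s_0$ be its earliest sweep. There are two cases.

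- *At least $M/2$ updates lie in sweeps $s_0$ and $s_0+1$.* Some sweep and copy then carry at least $M/8$ clauses, involving at least $\alpha M/8$ variables. All but $M$ of these have a prescribed value at the beginning or the end of that sweep. By stationarity the probability is at most $0.6^{(\alpha/8-1)M/2}$.

- *At least $M/2$ updates lie in later sweeps.* Choose a copy and a parity of sweeps carrying at least $M/8$ of them. For each such sweep and each variable of its clauses, take the latest update of that variable at the time when one of these clauses rejects. This gives at least $\alpha M/8$ distinct updates, all after sweep $s_0$. The blocked ones belong to $U$. Each of the others has a prescribed first proposal in $\{0,1\}$. The probability is at most $2^{-(\alpha/8-1)M}$.

For $C_0$ large, the copies therefore disagree at the end with probability at most $ne^{-M}$.

The operator $\Psi=KK^*$ is positive semidefinite, and we have shown that $\operatorname{Var}(\Psi^rf)\le2ne^{-M}\|f\|_\infty^2$. The part of $f-\pi f$ in the spectral range $(1/2,1]$ thus has squared norm at most $16n(2/e)^M\|f\|_\infty^2$. The rest has squared norm at most $4\|f-\Psi f\|_2^2$.

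Finally, $\|f-P_if'\|_2^2\le\|f-P_if\|_2^2+\|f-f'\|_2^2$ for every $f'$, by orthogonality. Applying this to each factor of $\Psi$ gives $\|f-\Psi f\|_2^2\le2\mathcal E(f)$. ∎

For a random $d$-regular formula, a union bound in the configuration model shows that some $s$ clauses involve fewer than $(k-2)s$ variables with probability at most $(Cs/n)^s$. The sum over $s\le\sqrt n$ tends to $0$. Conditioning on distinct variables within clauses costs only a constant factor. So Theorem 4.1 applies w.h.p., for arbitrary signs, when $k$ is large and $d\le2^{ck}$ with $c$ absolute.

#### 5.1.2 Second model: independent sets

Take a clause $\bar x_i\vee\bar x_j$ for each edge of a graph with degrees between $1$ and $5$. Under $\pi_\varepsilon$, the vertices with value $1$ follow the hard-core law with fugacity $\beta/(2-\beta)\le1$. The other vertices carry independent labels $0$ or $*$.

The uniqueness threshold for degree $5$ is $256/243$. By [7], for all fugacities at most a fixed fraction of that threshold, the hard-core Glauber dynamics has spectral gap at least $1/(\tau_0n)$ with $\tau_0$ constant. Tensorizing with the labels gives (P) with $\tau=\tau_0+1$.

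#### 5.1.3 Third model: disjoint clauses

Update each variable of a single clause at rate one. With probability at least $(2e)^{-k}$, every variable is updated exactly once in unit time, and every first proposal is not false. The start is then forgotten. So one clause has a spectral gap bounded below uniformly in $\varepsilon$, and tensorization gives (P).

### 5.2 Standard splitting

Take the third model with an even number $m$ of clauses, so that $n=km$, and scan the variables clause by clause. Let $V$ be the number of violated clauses. Fix any integer levels $m=m_0>m_1>\dots>m_T=0$, and put $\ell_t=\mathbb P(V\le m_t)$.

Standard splitting starts from $N$ uniform assignments. At stage $t$ it keeps those with $V\le m_t$, draws $N$ clones uniformly from them, and applies $b$ systematic Gibbs sweeps within $\{V\le m_t\}$. The estimate $\widehat\ell_t$ is the product of the survival fractions, and is $0$ after extinction.

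**Theorem 5.2.** *Fix $k$ and $\delta\in(0,1/2)$. In this setting, if $b\le n^{1/2-\delta}$ and $N\le\exp(n^{\delta/4})$, then w.h.p.*
$$\min_t\ \widehat\ell_t/\ell_t\le\exp(-n^{\delta/4}).$$

*Proof.* Let $E_t$ be an event concerning the $b$ sweeps of one particle at stage $t$, with stationary probability $\mathbb P_t(E_t)\le\exp(-cn^{\delta/2})$. By the unbiasedness of particle approximations [9], the product of $\widehat\ell_t$ and the fraction of particles realizing $E_t$ has mean $\ell_t\mathbb P_t(E_t)$.

By Markov's inequality, w.h.p. the stated bound holds at every stage where some particle realizes $E_t$. It also holds after extinction. So it suffices to find such events, one of which must occur along every line of descent that survives to the end.

If some $\ell_{t+1}/\ell_t\le e^{-\sqrt n}$, survival is itself such an event. Otherwise put $q=2^{-k}$. By Cramér's theorem there are stages $t_1<t_2$ with $m_{t_1}\sim qm/2$ and $m_{t_2}\sim qm/4$.

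Consider a stationary sweep at a stage $t\in[t_1,t_2]$. Let $s_i$ be the slack $m_t-V$ after clause $i$ has been scanned. It plays the role of Creutz's demon [8]. We have
$$s_i=(s_{i-1}+I_i-I_i')_+,$$
where $I_i$ indicates that clause $i$ was violated before the sweep, and the $I_i'$ are fresh Bernoulli($q$) variables.

Put $p=m_t/m$. Introduce an auxiliary law under which the $I_i$ are i.i.d. Bernoulli($p$), and $s_0$ is independent and geometric with ratio $p(1-q)/(q(1-p))$. The sequence $(s_i)$ is then stationary. Conditioning on $s_0+\sum I_i=m_t$, which has probability at least $c/m$, gives the true law.

Let $W=\sum_i\min(i,m-i)\,\mathbb 1_{\{\text{clause }i\text{ violated}\}}/m$. Summation by parts shows that a sweep changes $W$ by
$$\frac1m\Big(\sum_{0\le i<m/2}s_i-\sum_{m/2\le i<m}s_i\Big).$$

Under the auxiliary law, extend the increments $I_j-I_j'$ to all $j\le0$, so that $s_i$ is their maximal backward partial sum. Their mean is at most $-c$. Except with probability $Cme^{-cB}$, every such maximum is attained within $B=\lceil n^{\delta/2}\rceil$ terms.

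With the maxima restricted in this way, the displayed quantity has mean $0$, and each increment affects it by at most $2B/m$. By McDiarmid's inequality, it exceeds $q/(32b)$ in absolute value with probability at most $2\exp(-cm/(b^2B^2))\le2\exp(-cn^\delta)$. By Hoeffding's inequality, $|W-m_t/4|>qm/128$ has probability at most $2e^{-cm}$.

Let $E_t$ be the event that one of these deviations occurs during stage $t$. A line of descent that avoids every $E_t$ lowers $W$ by at most $q/(32b)$ in each of at most $bm$ sweeps. But between $t_1$ and $t_2$ it must lower $W$ by at least $(3/64-o(1))qm>qm/32$. This is impossible. ∎

On the same formula, one-sweep SSM with $O(n)$ particles estimates all its level probabilities within constant factors. Theorem 5.2 concerns fixed levels and this scan order. It does not assert that the wrong estimate is the final one.

## 6 Conclusions and Further Research

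For step smoothing on bounded-degree formulas satisfying (P), the idealized analysis of the SSM gives the correct high-dimensional limit for the algorithm with one sweep. Smoothing replaces one global constraint by local ones. It also lets survival depend mainly on positions that each sweep refreshes completely.

Three questions remain open. The experiments in [6] use a ramp function, for which there is no finite pattern chain, and our proof does not cover it. We do not know how fast $\tau$ may grow with $n$ before one sweep ceases to suffice. Finally, it would be useful to extend Theorem 5.2 to adaptive levels and to the final estimate.

## 7 Appendix

### 7.1 Proof of Lemma 4.2

If $\sigma_i=*$, let $R_i(\sigma)$ be half the number of values in $\{0,1\}$ that cannot validly replace it. Otherwise let $R_i=0$. Put $R=\sum_iR_i$ and $\bar R=\pi_\varepsilon R$. Since $F((1-v)\varepsilon)/F(\varepsilon)=\pi_\varepsilon G_v$, letting $v\to0$ gives
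$$d\log F/d\log\varepsilon=\bar R.$$

*Lower bound.* Fix a clause. Starting from a valid pattern, make its literals false one at a time. Some step is forbidden. At the first such step, make that variable a joker instead. It then has $R_i\ge1/2$.

This map is at most $3^k$-to-one, and multiplies the weight by at least $2\varepsilon(\beta/2)^{k-1}$. Summing over the at least $n/k$ clauses gives $\bar R\ge cn\varepsilon\beta^{k-1}$.

*Upper bound.* Given the other coordinates, a variable is assigned with probability at most $\beta$. As $R_i>0$ requires $k-1$ assigned variables in a clause of $i$, we get $\bar R\le dn\beta^{k-1}$.

An update turns an assigned variable into a joker with probability at most $4\varepsilon$. For $p_i=\pi_\varepsilon(\sigma_i=*)$, condition (P) therefore gives $p_i(1-p_i)\le4\tau\varepsilon+e^{-n^\gamma}$. Now $p_i$ is continuous in $\varepsilon$, and tends to $0$ with $\varepsilon$ because the formula is satisfiable. Hence
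$$p_i\le C\varepsilon\qquad(\varepsilon\ge n^{-2}).\tag{14}$$
Since $R\le J$, we obtain $\bar R\asymp n\varepsilon\beta^{k-1}$ in this range.

At $\varepsilon=n^{-2}$ we have $\beta^n\ell/F(\varepsilon)=\pi_\varepsilon(J=0)\ge1-C/n$, so $\Lambda-x=O(1/n)$ there. Integrating, for $\varepsilon\ge n^{-2}$,
$$x\asymp n\beta^k,\qquad\Lambda-x\asymp n\varepsilon,\qquad-\frac{d\log\varepsilon}{dx}\asymp\frac1{\Lambda-x}+n^{-1/k}x^{1/k-1}.\tag{15}$$
The lemma follows because $-\log(1-v)$ is the integral of the last quantity over $[x,x']$. ∎

### 7.2 Proof of Lemma 4.3

We use the standard passage from a Poincaré inequality to moments, as in [1]. Put
$$\Gamma f(\sigma)=\sum_i\sum_{\tilde\sigma}P_i(\sigma,\tilde\sigma)\big(f(\sigma)-f(\tilde\sigma)\big)^2.$$
Let $f_+$ be the positive part of $f$ minus a median. It vanishes with probability at least $1/2$, so $\|f_+\|_p^p\le2\operatorname{Var}(f_+^{p/2})$. By reversibility, convexity and Hölder's inequality,
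$$\mathcal E(f_+^{p/2})\le\tfrac{p^2}4\,\pi\big(f_+^{p-2}\,\Gamma f\big)\le\tfrac{p^2}4\,\|f_+\|_p^{p-2}\|\Gamma f\|_{p/2}.$$
Apply (P), and repeat with $-f$. For $p\le n^{\gamma/2}$ this gives
$$\|f-\pi f\|_p\le Cp\,\|\Gamma f\|_{p/2}^{1/2}+\text{tiny}\cdot\|f\|_\infty.\tag{16}$$
Part (a) follows.

For (b), let $W(\sigma)$ be the expected number of clauses violated after revealing with probability $v$. Let $W_i\le dv$ be the contribution of the clauses containing $i$. If $\sigma$ and $\tilde\sigma$ differ only at $i$, then both $W$ and $G_v$ change by at most $W_i(\sigma)+W_i(\tilde\sigma)$. Hence
$$\Gamma W,\ \Gamma G_v\le2dv\sum_i(W_i+P_iW_i).$$

Split the variables into $\Delta+1$ classes, none containing two neighbours. Within one class, $\sum_iP_iW_i$ is the conditional expectation of $\sum_iW_i\le W$ given the variables outside the class. So (16) bounds both $\|W-\pi W\|_p$ and $\|G_v-\pi G_v\|_p$ by $Cp\sqrt{v\|W\|_{p/2}}+\text{tiny}$.

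The clauses split into $kd$ classes of pairwise disjoint clauses, so $G_v\le e^{-W/(kd)}$. With $\pi G_v\ge\rho^3$ and $\operatorname{Var}W\le C\pi W+\text{tiny}$, Chebyshev's inequality forces $\pi W\le C$. Then $\|W\|_p\le Cp^2$, and (b) follows.

For (c), we have $\Gamma J\le J+4n\varepsilon$. Since $n\varepsilon\ge c$ on $I$, (14) and (16) give $\|J\|_p\le Cp^2n\varepsilon$. By (15), $n\varepsilon u(x)\le Cn^{1-1/k}$. Apply Markov's inequality with $p$ a small power of $n$. ∎

### 7.3 Proof of Lemma 4.4

Let $\mu$ be a Bernoulli($p$) law, and let $\tilde\mu$ have log-odds differing from those of $\mu$ by $\theta$. Taylor's formula for $\log(1+e^y)$ gives
$$\mathbb E_\mu(\mu/\tilde\mu)^q\le\exp\big(Cq^2\theta^2p(1-p)\big)\qquad(q\ge1,\ q|\theta|\le1).$$

Apart from their normalizing factors, the two transitions differ only in Bernoulli decisions of two kinds: whether a joker is revealed, and whether an update produces a joker.

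For the reveals, Lemma 4.2 gives $|\theta|\le Ch$. The terms $\theta^2p(1-p)$ sum to at most $Ch^2Ju$.

For the sweep, the odds of a joker are $4\varepsilon/(j\beta)$ when $j\in\{1,2\}$ values are allowed. When none is allowed there is no decision. By (15), $u/\beta\le C$ at the new level, so $|\theta|\le Chu/\beta\le Ch$. Since $p(1-p)\le4\varepsilon\beta$, the terms sum to at most $Ch^2n\varepsilon u$.

For regular $\sigma$ the total is at most $Ch^2n^{1-1/(2k)}=Cn^{-4c_0}$. With $q=n^{2c_0}$, the likelihood ratio of the whole transition thus has a bounded $q$-th moment. It exceeds $1+n^{-c_0}$ only with tiny probability. The normalizing factors differ by at most $e^{2h}$, which proves the first claim.

For the second claim, write the two measures as $\pi_yQ_{y,x}$ and $\pi_yQ_{y,z}$ with both pairs admissible, and use Lemma 4.3(c). The bound on $A$ follows by applying both claims in both directions. ∎

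### 7.4 Proof of Lemma 4.5

**Contraction of a sweep.** The detectability lemma of [2] gives, for $f'=Kf$ or $f'=K^*f$,
$$\mathcal E(f')\le\Delta^2\big(\|f\|_2^2-\|f'\|_2^2\big).\tag{17}$$

We recall the argument. Let $f_j$ be the function after the projection $P_j$, and let $d_j$ be the norm of the change that $P_j$ makes. The quantity $\|f_j-P_if_j\|_2$ vanishes for $j=i$. A later projection $P_j$ cannot increase it if $j$ is not a neighbour of $i$, because the two projections commute. Otherwise $P_j$ increases it by at most $d_j$. Square, sum over $i$, and use $\sum d_j^2=\|f\|_2^2-\|f'\|_2^2$.

Together, (17) and (P) give a constant $\lambda<1$ such that
$$\|Kf-\pi f\|_2\le\lambda\|f\|_2+\text{tiny}\cdot\|f\|_\infty.\tag{18}$$

Selection may expand norms by more than $1/\lambda$. The following decomposition shows that a sweep removes this effect.

**Claim.** *For each $\delta>0$ there is $M_0$ with the following property. For large $n$ and $a/2\le x\le\Lambda-M_0$, the valid patterns split into three sets $\mathcal T,\mathcal L,\mathcal Z$ such that*
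$$g_{x,x+a}\le1+\delta\ \text{on }\mathcal T,\qquad\|K_x\mathbb 1_{\mathcal L}\|_{2\to2}\le\delta,\qquad\pi_x(\mathcal Z)\text{ is tiny}.$$

*Proof of the claim.* If $u(x)\le n^{-1/(2k)}$, take $\mathcal L=\emptyset$ and apply Lemma 4.3(b) with $p$ a small power of $n$. Otherwise (15) gives $cM_0\le n\varepsilon\le Cn^{1/4}$. Jokers are then too few for such strong concentration. We show instead that the dynamics quickly replenishes them.

Both $\Gamma R$ and $\Gamma J$ are at most $C(J+n\varepsilon)$, so $R$ and $J$ have variance $O(n\varepsilon)$. Hence
$$d\bar R/d\log\varepsilon=\operatorname{Cov}(R,J)/\beta=O(\bar R).$$
It follows that $a=v\bar R(1+O(v))$, where $v=v(x,x+a)\le C/M_0$.

Also $G_v\le\prod_i(1-vR_i)\le e^{-vR}$. So for a small constant $\delta'$ and large $M_0$, we have $g_{x,x+a}\le1+\delta$ on
$$\mathcal T=\{R\ge(1-4\delta')\bar R\}.$$

Let $(\sigma(\theta))$ be the reversible dynamics that updates each variable at rate one, and let $H_\theta$ be its semigroup. Fix a time $\theta$ and an integer $r$. Let $\mathcal C_i$ be the event that no path of $r$ successively neighbouring variables, ending at $i$ or at a neighbour of $i$, is updated in chronological order during $[0,\theta]$. Then
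$$\mathbb P(\mathcal C_i^c)\le((\Delta+1)\theta)^r/r!.$$
Define
$$Y_i=R_i(\sigma(\theta))\,\mathbb 1_{\{\sigma_i(0)\ne*\}}\,\mathbb 1_{\mathcal C_i},\qquad\psi(\sigma)=\sum_i\mathbb E_\sigma Y_i.$$

The variable $Y_i$ depends only on the initial values and the randomness within distance $r+1$ of $i$. It vanishes unless a joker is created at $i$, so $\mathbb E_\sigma Y_i\le4\varepsilon\theta$. Consequently one coordinate changes $\psi$ by at most $C\varepsilon$, and $\operatorname{Var}_\sigma\sum_iY_i\le Cn\varepsilon$. From here on, $C$ may depend on $\theta$ and $r$.

In stationarity, (P) shows that $i$ is a joker at both times $0$ and $\theta$ with probability at most $p_i^2+p_ie^{-\theta/\tau}+\text{tiny}$. Given the clocks, a joker is created at $i$ with probability at most $4\varepsilon$ times the number of updates of $i$. Hence
$$\pi\psi\ge\bar R-\sum_i\Big(p_i^2+p_ie^{-\theta/\tau}+4\varepsilon\sqrt{(\theta+\theta^2)\,\mathbb P(\mathcal C_i^c)}\Big)-\text{tiny}.$$
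By (14), choosing first $\theta$ and then $r$ large gives $\pi\psi\ge(1-\delta')\bar R$.

Put $\mathcal Z=\{\psi<(1-2\delta')\bar R\}\setminus\mathcal T$. It has tiny probability by Lemma 4.3(a). Let $\mathcal L$ consist of the remaining patterns.

For $\sigma\in\mathcal L$, Chebyshev's inequality applied to $\sum_iY_i\le R(\sigma(\theta))$ gives $H_\theta(\sigma,\mathcal L)\le C/M_0$. By reversibility,
$$\|\mathbb 1_{\mathcal L}H_{\theta/2}\|_{2\to2}^2=\|\mathbb 1_{\mathcal L}H_\theta\mathbb 1_{\mathcal L}\|_{2\to2}\le C/M_0.$$

Let $\|f\|_2=1$. By (17), $\mathcal E(K^*f)\le\Delta^2$. Split $K^*f$ into its spectral parts for $\sum_i(\mathrm{Id}-P_i)$ above and below a value $E$. This gives
$$\|\mathbb 1_{\mathcal L}K^*f\|_2\le\Delta/\sqrt E+e^{\theta E/2}\sqrt{C/M_0}.$$
Choose $E$ large, and then $M_0$ large. The claim follows by duality. ∎

**End of the proof.** Write $D=D_{x,x+a}$ and $g=D1$. Hölder's inequality gives $|Df|^p\le g^{p-1}D|f|^p$. So in every $L^p$, the operator $D$ has norm at most $1/\rho$, and $\mathbb 1_{\mathcal T}D$ has norm at most $1+\delta$. Interpolation with $L^\infty$ gives $\|K\mathbb 1_{\mathcal L}\|_{2p\to2p}\le\delta^{1/p}$.

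If $f$ is centred, so is $Df$. Splitting $Df$ over the three sets and using (18), we obtain
$$\|K_xDf\|_2\le\big(\lambda(1+\delta)+\delta/\rho\big)\|f\|_2+\text{tiny}\cdot\|f\|_\infty,$$
$$\|K_xDf\|_{2p}\le\big(1+\delta+\delta^{1/p}/\rho\big)\|f\|_{2p}+\text{tiny}\cdot\|f\|_\infty.$$

The product $Q_z^s$ consists of such factors $K_xD$, apart from a bounded number of factors of norm at most $1/\rho$. Sup norms remain below $2\rho^{-L}$, so the errors remain tiny. For $\delta$ small, the $L^2$ norm of $Q_z^s(\varphi-\pi_{z+sa}\varphi)$ therefore decays at rate $(1+\lambda)/2$, while its $L^{2p}$ norm grows at an arbitrarily slow exponential rate. Hölder's inequality gives exponential decay in $L^p$.

The second bound follows from the first and the identity
$$Q_z^s1=1+\sum_{r<s}Q_z^r\big(g_{z+ra,z+(r+1)a}-1\big).\qquad∎$$
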